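# The exact matrix–vector complexity of solving a system of linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best accuracy that a deterministic method can guarantee for a system $Ax\le b$ after $2N$ multiplications by $A$ or $A^T$, in the worst case over all dimensions. Let $\|A\|\le1$, and let the starting point lie within distance $R$ of the pseudo-solutions. For consistent systems the optimal residual is $R/(2N+1)$, as for linear equations. Without consistency, the optimal excess of the squared residual over its minimum is $R^2\sin^2\frac{\pi}{4N+2}$. Thus inconsistency, which costs nothing for equations, multiplies the work asymptotically by $\pi/2$. For systems satisfying $\|A^Tu\|\ge\sigma\|u\|$ for all $u\ge0$, with $\sigma$ known, the optimal reduction of the residual is the classical Chebyshev factor. One explicit recurrence attains all three values.

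**Keywords:** system of linear inequalities, pseudo-solution, computational complexity, Chebyshev iteration, lower bounds

## 1. Introduction

We study the system
$$Ax-b\le 0_m, \tag{1}$$
with an $m\times n$ matrix $A$ and $b\in\mathbb R^m$. Its pseudo-solutions are the minimizers of
$$\varphi(x)=\tfrac12\|(Ax-b)_+\|^2 .$$
They form a non-empty set $X^*$, which is the solution set whenever (1) is consistent. We write $\varphi^*=\min\varphi$ and measure the error of a point by
$$\rho(x)=\sqrt{2(\varphi(x)-\varphi^*)} .$$
For a consistent system this is the residual $\|(Ax-b)_+\|$.

Evtushenko, Szkatuła and Tretyakov (2021) solve (1) in two stages, without assuming consistency. A gradient method approaches $X^*$, and a finite projection procedure completes the work. Their polynomial estimate concerns the second stage. The first stage uses $A$ only through products with $A$ and $A^T$, and we ask for the exact complexity of such a stage. Are inequalities harder than equations? Does it cost anything to allow the system to be inconsistent?

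Let $\|A\|\le1$, let the starting point be $0$, and allow $2N$ products. We prove that the optimal worst-case errors of deterministic methods, with no restriction on $m$ and $n$, are as follows. Here $T_N$ is the Chebyshev polynomial of the first kind, and $0<\sigma<1$.

| Class | Assumptions | Optimal error |
|---|---|---|
| $\mathcal K_1$ | (1) is consistent, $\operatorname{dist}(0,X^*)\le R$ | $R/(2N+1)$ |
| $\mathcal K_2$ | $\operatorname{dist}(0,X^*)\le R$ | $R\sin\frac{\pi}{4N+2}$ |
| $\mathcal K_3$ | $\Vert A^Tu\Vert\ge\sigma\Vert u\Vert$ for all $u\ge0$, and $\Vert(-b)_+\Vert\le R$ | $R\big/T_N\big(\frac{1+\sigma^2}{1-\sigma^2}\big)$ |

For linear equations, the first and third values are the classical guarantees of Chebyshev methods, whose optimality goes back to Nemirovsky (1991, 1992). Recent lower bounds for equations, which cover randomized methods, are given by Dereziński, Epperly and Meyer (2026). For equations the value $R/(2N+1)$ also holds without consistency, because $A^T$ annihilates the inconsistent part of $b$. The second row shows that this fails for inequalities.

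The orders of convergence in the table are familiar from accelerated and primal–dual methods; see Nesterov (1983) and Chambolle and Pock (2011, 2016). Ouyang and Xu (2021) give lower bounds for bilinear problems up to constant factors. Bousselmi, Hendrickx and Glineur (2024) compute worst cases of given methods involving a linear operator. Chen et al. (2026) obtain an exact minimax bound for schemes built on the linearized ADMM map. Our lower bounds apply to all deterministic methods that use products with $A$ and $A^T$.

The best earlier guarantee on $\mathcal K_2$ known to us is that of the optimized gradient method of Kim and Fessler (2016), namely $\varphi-\varphi^*\le(1+o(1))R^2/N^2$. Drori (2017) proved that no method using only values and gradients can improve it on general smooth convex functions. Our bound on $\varphi-\varphi^*$ is asymptotically smaller by the factor $32/\pi^2\approx3.24$, for the same number of products. This is possible because our method applies $A^T$ to vectors other than $(Ax-b)_+$.

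Section 2 fixes the model and proves an algebraic lemma. Section 3 presents the method, and Section 4 proves that it is optimal. Section 5 treats restarts and general smooth losses.

## 2. Definitions and theoretical results

Norms are Euclidean or spectral. Maxima and inequalities between vectors are componentwise, $\mathbf 1$ is a vector of ones, and $e_i$ are coordinate vectors. Throughout, $N\ge1$ and $\|A\|\le1$. A starting point $x_0$ is moved to the origin by replacing $b$ with $b-Ax_0$.

A *method* receives $m$, $n$, $b$, $N$ and the parameters of the class. It adaptively submits at most $2N$ vectors, in any order, and receives $Ax$ for a submitted $x\in\mathbb R^n$ or $A^Tu$ for a submitted $u\in\mathbb R^m$. It then outputs a point $\hat x$. The method is deterministic, and all other computations are exact and free. For a class $\mathcal K$ from the table, put
$$\mathcal E_N(\mathcal K)=\inf_{\text{methods}}\ \sup_{(A,b)\in\mathcal K}\rho(\hat x),$$
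where the supremum runs over all dimensions. Scaling $b$ and $x$ together shows that $\mathcal E_N(\mathcal K)$ is proportional to $R$.

We use the abbreviation
$${\sum}'a_k=2a_0+\dots+2a_{N-1}+a_N .$$

**Lemma 1** *Let $\gamma\ge0$ and $s_k=T_{N-k}(\gamma)$. Let $v_{-2}=v_{-1}=0$, and let $v_0,\dots,v_N\in\mathbb R^m$ be arbitrary. Define*
$$z_k=-2(1+\gamma)A^Tv_{k-1},\qquad u_k=v_k-v_{k-2},$$
$$w_k=v_k-2\gamma v_{k-1}+v_{k-2}-Az_k,\qquad Y={\sum}'u_k .$$
*Then*
$${\sum}'s_k(Az_k+w_k)=u_N, \tag{2}$$
$$\|u_N\|^2+\frac{1-\gamma}2\|Y\|^2+\frac{1+\gamma}2\|A^TY\|^2\le2{\sum}'\langle w_k,u_k\rangle . \tag{3}$$

**Proof.** The left side of (2) is $\sum's_k(v_k-2\gamma v_{k-1}+v_{k-2})$. We have $s_N=1$, $s_{N-1}=\gamma$ and $s_j-2\gamma s_{j+1}+s_{j+2}=0$. Hence $v_N$, $v_{N-1}$, $v_{N-2}$ enter with coefficients $1$, $0$, $-1$, and all earlier vectors cancel. This proves (2).

For (3), put
$$G=\tfrac{1-\gamma}2I+\tfrac{1+\gamma}2AA^T,\qquad p_k=v_k+v_{k-1},\qquad q_k=v_k-v_{k-1}.$$
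Then
$$w_k=G(p_k+p_{k-1})+(I-G)(q_k-q_{k-1}),\qquad u_k=p_k-p_{k-1}=q_k+q_{k-1}.$$
Therefore $\langle w_k,u_k\rangle=h_k-h_{k-1}$, where
$$h_k=\langle Gp_k,p_k\rangle+\langle(I-G)q_k,q_k\rangle,\qquad h_{-1}=0 .$$
Summation gives $\sum'\langle w_k,u_k\rangle=h_N+h_{N-1}$ and $Y=p_N+p_{N-1}$. With $d=q_N-q_{N-1}$, the parallelogram identity yields
$$2(h_N+h_{N-1})=\langle GY,Y\rangle+\|u_N\|^2+\langle(I-G)d,d\rangle .$$
The last term is non-negative, since $I-G=\frac{1+\gamma}2(I-AA^T)$. ■

## 3. Chebyshev recurrence with a componentwise maximum

The method depends on a number $\gamma$ and on numbers $f_0,\dots,f_N$. Put
$$s_k=T_{N-k}(\gamma),\qquad\Lambda={\sum}'s_kf_k,\qquad\delta=\frac{\pi}{4N+2},\qquad\varepsilon=\sin^2\delta .$$
The parameters are chosen as follows.

| Class | $\gamma$ | $f_k$ | $\Lambda$ |
|---|---|---|---|
| $\mathcal K_1$ | $1$ | all equal to $1$ | $2N+1$ |
| $\mathcal K_2$ | $\cos2\delta$ | all equal to $1$ | $1/\sin\delta$ |
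| $\mathcal K_3$ | $\frac{1+\sigma^2}{1-\sigma^2}$ | $f_0=1$, the others $0$ | $2T_N(\gamma)$ |

In the second row $s_k=\cos(2(N-k)\delta)$, so that $\Lambda=\sin((2N+1)\delta)/\sin\delta=1/\sin\delta$. In all three rows $s_k>0$.

**Algorithm 1**

**Initialization Step:** Set $v_{-2}=v_{-1}=0_m$, $z_0=0_n$ and $k=0$.

**Main Recursive Step:** Compute
$$v_k=\max\{v_{k-2},\ Az_k-f_kb+2\gamma v_{k-1}-v_{k-2}\}, \tag{4}$$
$$z_{k+1}=-2(1+\gamma)A^Tv_k .$$

**Checking Step:** If $k=N-1$, output $x_N=\Lambda^{-1}\sum's_jz_j$. Otherwise increase $k$ by one and return to the Main Recursive Step.

The algorithm uses $2N-1$ products. If the output is accumulated along the way, it stores a fixed number of vectors and needs $O(m+n)$ further operations per step.

**Theorem 1** *With the parameters above, Algorithm 1 satisfies*
$$\rho(x_N)\le\frac R{2N+1}\ \text{ on }\mathcal K_1,\qquad\rho(x_N)\le R\sin\delta\ \text{ on }\mathcal K_2,\qquad\rho(x_N)\le\frac R{T_N(\gamma)}\ \text{ on }\mathcal K_3 .$$

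**Proof.** For the analysis, define also $v_N$ by (4). In the notation of Lemma 1, rule (4) says that
$$u_k\ge0,\qquad w_k+f_kb\ge0,\qquad\langle w_k+f_kb,u_k\rangle=0 .$$
In particular $Y\ge0$. By (2),
$$\Lambda(Ax_N-b)={\sum}'s_k(Az_k-f_kb)\le u_N ,$$
and hence
$$\|(Ax_N-b)_+\|\le\|u_N\|/\Lambda . \tag{5}$$
By (3),
$$\|u_N\|^2+\frac{1-\gamma}2\|Y\|^2+\frac{1+\gamma}2\|A^TY\|^2\le-2{\sum}'f_k\langle b,u_k\rangle . \tag{6}$$

*Class $\mathcal K_1$.* Let $Ay\le b$ and $\|y\|\le R$. Since $Y\ge0$, we have $-\langle b,Y\rangle\le-\langle y,A^TY\rangle$. Thus (6) gives
$$\|u_N\|^2\le-2\langle y,A^TY\rangle-\|A^TY\|^2\le R^2 ,$$
and (5) gives the claim.

*Class $\mathcal K_2$.* Let $y\in X^*$, $\|y\|\le R$, and $u^*=(Ay-b)_+$. Then $A^Tu^*=\varphi'(y)=0$ and $\|u^*\|^2=2\varphi^*$. Also,
$$-\langle b,Y\rangle\le\langle u^*,Y\rangle-\langle y,A^TY\rangle .$$
Here $(1-\gamma)/2=\varepsilon=\Lambda^{-2}$. With $\lambda=\varepsilon Y$, inequalities (5) and (6) give
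$$2\varphi(x_N)\le\varepsilon\|u_N\|^2\le\|u^*\|^2-\|\lambda-u^*\|^2-2\langle y,A^T\lambda\rangle-\frac{1-\varepsilon}{\varepsilon}\|A^T\lambda\|^2 .$$
Since $\|\lambda-u^*\|\ge\|A^T(\lambda-u^*)\|=\|A^T\lambda\|$, it follows that
$$\rho(x_N)^2\le-2\langle y,A^T\lambda\rangle-\varepsilon^{-1}\|A^T\lambda\|^2\le\varepsilon R^2 .$$

*Class $\mathcal K_3$.* By Farkas' lemma the system is consistent. The two terms of (6) containing $Y$ add up to
$$\frac{\|A^TY\|^2-\sigma^2\|Y\|^2}{1-\sigma^2},$$
which is non-negative because $Y\ge0$. As $u_0=(-b)_+$, the right side of (6) equals $4\|(-b)_+\|^2$. Hence $\|u_N\|\le2R$, and (5) completes the proof. ■

**Remark 1** For $\gamma=1$ and $f_k=1$, the pairs $(z_k,\,2v_{k-1}-2v_{k-2})$ are the iterates of the Chambolle–Pock method with unit steps and relaxation parameter $2$. The bound on $\mathcal K_1$ is therefore a sharp form, for problem (1), of the ergodic estimates of Chambolle and Pock (2016).

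On $\mathcal K_2$, the vectors $v_k$ are those of the same method applied to the consistent system $\cos\delta\,Ax-\sin\delta\,t\le b$ in the variables $(x,t)$. The cosine weights $s_k$ remove the artificial variables $t$ from the estimate (5).

## 4. Lower bounds and optimality of Algorithm 1

The known lower bounds for equations do not give the values in the table. Writing each equation as two inequalities increases $\|A\|$ by the factor $\sqrt2$. Moreover, the usual proof hides a hard matrix by rotating $\mathbb R^m$, and rotations do not preserve inequalities. We therefore use Nemirovsky's rotation argument in a form that leaves the choice of the rotation open.

Call $B$ a *chain matrix* if it has columns $1,\dots,N+1$ and rows $0,\dots,\ell-1$, and the rows are grouped consecutively into levels $0,\dots,N$ as follows. Level $0$ consists of row $0$, which is supported in column $1$. Each row of level $j\ge1$ is supported in columns $j$ and $j+1$. Put $\nu=\ell+2N$.

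**Lemma 2** *Let $B$ be a chain matrix, $\theta\in\{0,1\}$, $m>\nu$ and $n=m-\ell+N+1$. Fix $b\in\mathbb R^m$ and a unit vector $P_0\in\mathbb R^m$. Suppose a rule is given that selects unit vectors $P_1,\dots,P_{\ell-1}$ in turn, with $P_i$ orthogonal to any presented subspace $U$ of dimension at most $\nu$ that contains $P_0,\dots,P_{i-1}$.*

*Then for every method there is a matrix*
$$A=PBQ^T+\theta C$$
*on which its output satisfies $(Q^T\hat x)_{N+1}=0$. Here the columns $P_i$ of $P$ are selected by the rule, and $Q$ has orthonormal columns. The map $C$ vanishes on the range of $Q$ and sends $(\operatorname{range}Q)^\perp$ isometrically onto $(\operatorname{range}P)^\perp$.*

**Proof.** We may assume that the method submits exactly $2N$ vectors. While it runs, we build an orthonormal family of vectors $P_i,g_l$ in $\mathbb R^m$ and an orthonormal family of vectors $Q_j,g'_l$ in $\mathbb R^n$. At the end we put $C=\sum_lg_l(g'_l)^T$. Let $U$ and $V$ be the current spans of the two families. Initially only $P_0$ has been chosen.

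If a submitted vector lies outside the corresponding span, add its normalized orthogonal component as one member of a new pair $(g_l,g'_l)$. Take as the other member any unit vector orthogonal to the other span. Then, at product number $2j-1$, choose a unit vector $Q_j\perp V$. At product number $2j$, select the vectors $P_i$ of level $j$ by the rule, one after another.

At products $2j-1$ and $2j$, a submitted $u\in\mathbb R^m$ is orthogonal to all $P_i$ of level at least $j$. So $QB^TP^Tu$ involves only $Q_1,\dots,Q_j$.

A submitted $x\in\mathbb R^n$ is orthogonal to $Q_j,Q_{j+1},\dots$ at product $2j-1$, and to $Q_{j+1},Q_{j+2},\dots$ at product $2j$. So $PBQ^Tx$ involves only the levels up to $j-1$ and up to $j$, respectively. The vectors $C^Tu$ and $Cx$ involve only existing pairs. Thus every answer is determined by vectors already chosen.

Treat $\hat x$ as submitted vector number $2N+1$, so that $Q_{N+1}\perp\hat x$. At most $2N+1\le m-\ell$ pairs have been used, so all the choices were possible. Finally, complete both families to bases by adding pairs. ■

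For consistent systems we choose the rotation so that one particular vector becomes non-negative.

**Lemma 3** *Let $B$ be an invertible chain matrix with $\ell=N+1$, and suppose that*
$$\mu=\min\{\|B\xi+e_0\|:\ \xi_{N+1}=0\}>0 .$$
*Let $m=n>\nu/\mu^2$ and $b=-\mathbf 1/\sqrt m$. For every method there is a matrix $A$ with the following properties. Each singular value of $A$ is $1$ or a singular value of $B$, the system (1) has a solution of norm $\|B^{-1}e_0\|$, and $\rho(\hat x)\ge\mu$.*

**Proof.** Let $r=(r_0,\dots,r_N)$ be the residual $B\xi+e_0$ at the minimizer. It is orthogonal to the first $N$ columns of $B$, so $r_0=\|r\|^2=\mu^2\le1$. Take $P_0=-b$ and $\theta=1$. We describe a rule that keeps
$$Z_i=r_0P_0+\dots+r_iP_i\ge0 .$$
This holds for $i=0$.

Suppose that $Z_{i-1}\ge0$ and that $U$ is presented. Apply Carathéodory's theorem for cones to the projections of the coordinate vectors onto $U$. It gives a vector $Z'\ge0$ with at most $\nu$ non-zero coordinates and with $Z'-Z_{i-1}\perp U$. Since $P_0\in U$, the coordinates of $Z'$ add up to $\sqrt m\,r_0$. Hence
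$$\|Z'\|^2\ge m\mu^4/\nu>\mu^2 .$$
Since $Z_{i-1}\in U$, we obtain
$$\|Z'-Z_{i-1}\|^2>\mu^2-(r_0^2+\dots+r_{i-1}^2)\ge r_i^2 .$$
Select $P_i=\pm(Z'-Z_{i-1})/\|Z'-Z_{i-1}\|$, with the sign of $r_i$ (either sign if $r_i=0$). Then $Z_i$ lies on the segment from $Z_{i-1}$ to $Z'$, so $Z_i\ge0$.

Let $A$ be given by Lemma 2. Its singular values are as stated, and $-QB^{-1}e_0$ solves $Ax=b$. The vector $Z_N=Pr$ is non-negative and has norm $\mu$. Therefore
$$\mu\,\rho(\hat x)\ge\langle Z_N,A\hat x-b\rangle=\langle r,BQ^T\hat x+e_0\rangle=\mu^2 .\qquad■$$

For $\xi\in\mathbb R^{N+1}$ write $\tilde\xi_j=\xi_j$ for $j\le N$, and $\tilde\xi_{N+1}=\sqrt2\,\xi_{N+1}$. Define matrices $B_1$ and $S$ by
$$(B_1\xi)_0=-\frac{\xi_1}{\sqrt2},\qquad(B_1\xi)_j=\frac{\tilde\xi_j-\tilde\xi_{j+1}}2,\qquad(S\xi)_j=\frac{\tilde\xi_j+\tilde\xi_{j+1}}2,\qquad j=1,\dots,N .$$
The matrix $B_1$ is a version of the standard worst-case chain for quadratic problems. With $\zeta=(1,\dots,1,1/\sqrt2)$, direct calculation gives
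$$B_1^TB_1+S^TS=I,\qquad B_1\zeta=-\frac{e_0}{\sqrt2},\qquad S\zeta=\mathbf 1,\qquad\|\zeta\|^2=N+\tfrac12 . \tag{7}$$

**Theorem 2** *For every $N\ge1$,*
$$\mathcal E_N(\mathcal K_1)=\frac R{2N+1},\qquad\mathcal E_N(\mathcal K_3)=R\Big/T_N\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big).$$

**Proof.** By Theorem 1, only the lower bounds remain, and it suffices to prove each for one value of $R$.

*Class $\mathcal K_1$.* By (7), $\|B_1\|\le1$ and $\|B_1^{-1}e_0\|=\sqrt{2N+1}$. The orthogonal complement of the first $N$ columns of $B_1$ is spanned by $(1/\sqrt2,1,\dots,1)$. Projecting $e_0$ onto it gives $\mu=1/\sqrt{2N+1}$. Lemma 3 now gives the bound with $R=\sqrt{2N+1}$.

*Class $\mathcal K_3$.* Write $\gamma=\frac{1+\sigma^2}{1-\sigma^2}=\cosh\omega$ with $\omega>0$. Let $J_0$ be the transition matrix of the reflecting random walk on $\{1,\dots,N+1\}$:
$$(J_0\xi)_1=\xi_2,\qquad(J_0\xi)_j=\tfrac12(\xi_{j-1}+\xi_{j+1})\quad(2\le j\le N),\qquad(J_0\xi)_{N+1}=\xi_N .$$
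It is diagonally similar to a symmetric tridiagonal matrix $J$ with spectrum in $[-1,1]$. The matrix $M=\frac{1-\sigma^2}2(\gamma I-J)$ thus has spectrum in $[\sigma^2,1]$. Cholesky factorization, started from the last index, gives $M=B^TB$ with a square chain matrix $B$.

Let $M_N$ be the leading $N\times N$ block of $M$, and write $B^Te_0=\beta e_1$. Minimizing $\|B\xi+e_0\|^2$ with and without the constraint $\xi_{N+1}=0$ gives
$$\mu^2=1-\beta^2(M_N^{-1})_{11},\qquad0=1-\beta^2(M^{-1})_{11}.$$
The matrix $\gamma I-J_0$ sends the vector with coordinates $\cosh((N+1-j)\omega)$ to $\sinh\omega\,\sinh(N\omega)\,e_1$. Its leading block sends the vector with coordinates $\sinh((N+1-j)\omega)$ to $\sinh\omega\,\cosh(N\omega)\,e_1$. A diagonal similarity preserves the diagonal entries of both inverses, so
$$\frac{(M_N^{-1})_{11}}{(M^{-1})_{11}}=\tanh^2(N\omega),\qquad\mu=\frac1{\cosh(N\omega)}=\frac1{T_N(\gamma)} .$$
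The square matrix $A$ from Lemma 3 has singular values in $[\sigma,1]$, and $\|(-b)_+\|=1$. Hence the system belongs to $\mathcal K_3$ with $R=1$. ■

For $\mathcal K_2$ we need a system that behaves differently from every system of equations. It has two inequalities on each level. One passes a force along the chain, and the other stops the motion near the pseudo-solution.

**Theorem 3** *For every $N\ge1$,*
$$\mathcal E_N(\mathcal K_2)=R\sin\frac{\pi}{4N+2}.$$

**Proof.** By Theorem 1 and proportionality in $R$, it suffices to show that $\mathcal E_N(\mathcal K_2)^2\ge\varepsilon\|\zeta\|^2$ whenever $R>\|\zeta\|$.

*Step 1: a limiting function.* Let $c_j=\sin((2j-1)\delta)$, so that $0<c_1<\dots<c_{N+1}=1$. Define
$$(D\xi)_j=\frac{\sqrt{c_jc_{j+1}}}2\Big(\frac{\tilde\xi_j}{c_j}-\frac{\tilde\xi_{j+1}}{c_{j+1}}\Big),\qquad j=1,\dots,N .$$
The mixed terms in $\|D\xi\|^2+\|S\xi\|^2$ cancel. For the squares we use
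$$c_2=(3-4\varepsilon)c_1,\qquad c_{j-1}+c_{j+1}=2c_j\cos2\delta,\qquad c_N=\cos2\delta .$$
Together with (7), this gives
$$D^TD+S^TS=(1-\varepsilon)I,\qquad D^TD=B_1^TB_1-\varepsilon I . \tag{8}$$
Consider the convex function
$$\Phi(\xi)=-\frac{\xi_1}2+\frac{\|(D\xi)_+\|^2+\|(S\xi-(1-\varepsilon)\mathbf 1)_+\|^2}{2(1-\varepsilon)} .$$

All coordinates of $D\zeta$ and of $S\zeta-(1-\varepsilon)\mathbf 1=\varepsilon S\zeta$ are positive. So $\Phi$ has Hessian $I$ near $\zeta$. By (7) and (8),
$$\Phi'(\zeta)=-\frac{e_1}2+\frac{(D^TD+\varepsilon S^TS)\zeta}{1-\varepsilon}=-\frac{e_1}2+B_1^TB_1\zeta=0 .$$
Hence $\zeta$ is the unique minimizer of $\Phi$, and the level sets of $\Phi$ are bounded. Since $\|D\zeta\|^2=\frac12-\varepsilon(N+\frac12)$, we find
$$\Phi(\zeta)=-\frac14-\frac{\varepsilon N}2 .$$

Now let $\xi_{N+1}=0$, and put $a_j=c_1/\sqrt{c_jc_{j+1}}>0$. Two telescoping sums give $\langle a,D\xi\rangle=\xi_1/2$ and
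$$\|a\|^2=\frac{\varepsilon}{\sin2\delta}\sum_{j=1}^N\big(\cot((2j-1)\delta)-\cot((2j+1)\delta)\big)=\frac12 .$$
Consequently
$$\frac{\xi_1}2\le\frac{\|(D\xi)_+\|}{\sqrt2}\le\frac{1-\varepsilon}4+\frac{\|(D\xi)_+\|^2}{2(1-\varepsilon)} ,$$
so $\Phi(\xi)\ge-(1-\varepsilon)/4$. We have proved that
$$\min_{\xi_{N+1}=0}\Phi(\xi)-\min_\xi\Phi(\xi)\ge\frac\varepsilon2\Big(N+\frac12\Big)=\frac\varepsilon2\|\zeta\|^2 . \tag{9}$$

*Step 2: systems that approximate it.* Let $0<\eta<1$ and $\tau=(1+\eta^2)^{-1/2}$. Let $B\xi\le\beta$ denote the system obtained by multiplying the following inequalities by $\tau$:
$$-\eta\xi_1\le-\frac1{2\eta},\qquad\frac{(D\xi)_j}{\cos\delta}\le0,\qquad\frac{(S\xi)_j}{\cos\delta}\le\cos\delta,\qquad j=1,\dots,N .$$
With the rows ordered by level, $B$ is a chain matrix with $\ell=2N+1$. By (8), $\|B\|\le1$. Also $\beta_i\ge0$ for $i\ge1$.

Let the coordinates of $\mathbb R^m$ consist of one coordinate $0$ and disjoint blocks $I_1,\dots,I_{2N}$, each of size $\lceil\nu/\eta^2\rceil$. Put $b_0=\beta_0$, and $b_t=\beta_i$ for $t\in I_i$. Take $P_0=e_0$ and $\theta=0$.

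Let $U$ be presented, and let $\Pi$ be the orthogonal projection onto it. Since $\sum_t\|\Pi e_t\|^2\le\nu$, some $t_i\in I_i$ satisfies $\|\Pi e_{t_i}\|\le\eta$. Select as $P_i$ the normalization of $(I-\Pi)e_{t_i}$. Then $P_i\perp e_0$ and $\|P_i-e_{t_i}\|\le\sqrt2\,\eta$.

Fix a method and apply Lemma 2. The resulting system has $\|A\|\le1$ and
$$\varphi(x)=\Phi_\eta(Q^Tx),\qquad\Phi_\eta(\xi)=\tfrac12\|(PB\xi-b)_+\|^2 .$$

*Step 3: passage to the limit.* Coordinate $0$ contributes exactly $\frac{\tau^2}2\big(\frac1{2\eta}-\eta\xi_1\big)_+^2$ to $\Phi_\eta$. In the remaining coordinates, replacing each $P_i$ by $e_{t_i}$ changes the norm of the positive part by $O(\eta\|\xi\|)$, with a constant depending only on $N$. After this replacement the unselected coordinates contribute nothing, because $\beta_i\ge0$. Therefore
$$\Phi_\eta-\frac{\tau^2}{8\eta^2}\to\Phi\qquad\text{as }\eta\to0,$$
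uniformly on bounded subsets of $\mathbb R^{N+1}$.

On a sufficiently large sphere about the origin, $\Phi>\Phi(0)+1$. By convexity, for small $\eta$ the minimizers of $\Phi_\eta$ lie inside this sphere, both on $\mathbb R^{N+1}$ and on $\{\xi_{N+1}=0\}$. It follows that the difference of the two minimum values tends to the left side of (9), and that the unconstrained minimizers tend to $\zeta$.

Thus $\operatorname{dist}(0,X^*)\to\|\zeta\|<R$, and the system belongs to $\mathcal K_2$ for small $\eta$. Since $(Q^T\hat x)_{N+1}=0$, inequality (9) gives
$$\liminf_{\eta\to0}\rho(\hat x)^2\ge\varepsilon\|\zeta\|^2 .\qquad■$$

Inverting the formulas of Theorems 2 and 3 gives the cost of inconsistency.

**Corollary 1** *As $t\to0$, the least number of products with which a deterministic method can guarantee $\rho(\hat x)\le tR$ in all dimensions is $(1+o(1))/t$ on $\mathcal K_1$, and $(\pi/2+o(1))/t$ on $\mathcal K_2$.*

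## 5. Concluding remarks and appendix

With restarts, Algorithm 1 approaches $X^*$ geometrically for every system (1). To see this, let $y\in X^*$ and $u^*=(Ay-b)_+$. Since $A^Tu^*=0$, every $x$ satisfies
$$\langle u^*,(Ax-b)_+\rangle\ge\langle u^*,Ax-b\rangle=\|u^*\|^2 .$$
Hence
$$\rho(x)\ge\|(Ax-b)_+-u^*\|\ge\|(Ax-b-u^*)_+\| .$$
The system $Ax\le b+u^*$ is consistent, and its solutions lie in $X^*$. The error bound of Hoffman (1952) therefore gives a constant $H=H(A)$ with $\operatorname{dist}(x,X^*)\le H\rho(x)$ for all $x$.

Take $N\ge\pi H/2$ and the parameters for $\mathcal K_2$. By Theorem 1, each run then at least halves the distance to $X^*$, at a cost of $2N$ products.

The bound on $\mathcal K_2$ also extends to other losses. Let $F$ be a known convex function on $\mathbb R^m$ with a $1$-Lipschitz gradient. Its conjugate has the form $F^*=\frac12\|\cdot\|^2+\Psi$, where $\Psi$ is closed, proper and convex. Keep the parameters for $\mathcal K_2$, and replace (4) by the proximal step
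$$\lambda_k=\arg\min_\lambda\Big\{\Psi(\lambda)+\frac{s_k}{2\sin\delta}\|\lambda\|^2-\langle Az_k+2\gamma v_{k-1}-2v_{k-2},\lambda\rangle\Big\},\qquad v_k=v_{k-2}+\frac{s_k}{\sin\delta}\lambda_k . \tag{10}$$
This step needs no additional products. For separable $F$ it splits into scalar problems.

**Theorem 4** *If $\|A\|\le1$ and $y$ minimizes $F(Ax)$, then Algorithm 1 with step (10) satisfies*
$$F(Ax_N)-F(Ay)\le\frac{\|y\|^2}2\sin^2\frac{\pi}{4N+2}.$$

**Proof.** Define also $\lambda_N$ and $v_N$ by (10). The optimality condition in (10) is $-w_k\in\partial\Psi(\lambda_k)$, so
$$\Psi^*(-w_k)=-\langle w_k,\lambda_k\rangle-\Psi(\lambda_k).$$
The operation $\sin\delta\sum's_k(\cdot)$ is a convex combination. Put $\lambda=\sin\delta\sum's_k\lambda_k=\varepsilon Y$. By (2),
$$Ax_N=\sin\delta\;u_N+\sin\delta\,{\sum}'s_k(-w_k).$$
The function $F$ is the infimal convolution of $\frac12\|\cdot\|^2$ and $\Psi^*$. Using the convexity of $\Psi^*$ and $\Psi$, and then (3), we get
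$$F(Ax_N)\le\frac\varepsilon2\|u_N\|^2-\varepsilon{\sum}'\langle w_k,u_k\rangle-\Psi(\lambda)\le-F^*(\lambda)-\frac{1-\varepsilon}{2\varepsilon}\|A^T\lambda\|^2 .$$
Let $u^*=F'(Ay)$, so that $A^Tu^*=0$. The strong convexity of $F^*$ gives
$$F^*(\lambda)\ge\langle\lambda,Ay\rangle-F(Ay)+\tfrac12\|\lambda-u^*\|^2 .$$
Since $\|\lambda-u^*\|\ge\|A^T\lambda\|$, we conclude that
$$F(Ax_N)-F(Ay)\le-\langle A^T\lambda,y\rangle-\frac1{2\varepsilon}\|A^T\lambda\|^2\le\frac\varepsilon2\|y\|^2 .\qquad■$$

By Theorem 3, this constant is optimal for the class of all such losses. In the matrix–vector model, finding a pseudo-solution of (1) is therefore a hardest problem of the form $\min F(Ax)$ with a known convex loss having a $1$-Lipschitz gradient.

Our lower bounds use deterministic methods and large dimensions. We have not determined the exact values for randomized methods or for prescribed small $m$ and $n$.

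## References

BOUSSELMI, N., HENDRICKX, J. M. AND GLINEUR, F. (2024) Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM Journal on Optimization*, **34**(3):3033–3063.

CHAMBOLLE, A. AND POCK, T. (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, **40**(1):120–145.

CHAMBOLLE, A. AND POCK, T. (2016) On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming*, **159**:253–287.

CHEN, K., SUN, D., YUAN, Y., ZHANG, G. AND ZHAO, X. (2026) ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610.

DEREZIŃSKI, M., EPPERLY, E. N. AND MEYER, R. A. (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

DRORI, Y. (2017) The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, **39**:1–16.

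EVTUSHENKO, Y., SZKATUŁA, K. AND TRETYAKOV, A. (2021) A locally polynomial method for solving a system of linear inequalities. *Control and Cybernetics*, **50**(2):301–314.

HOFFMAN, A. J. (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**(4):263–265.

KIM, D. AND FESSLER, J. A. (2016) Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, **159**:81–107.

NEMIROVSKY, A. S. (1991) On optimality of Krylov's information when solving linear operator equations. *Journal of Complexity*, **7**(2):121–130.

NEMIROVSKY, A. S. (1992) Information-based complexity of linear operator equations. *Journal of Complexity*, **8**(2):153–175.

NESTEROV, Y. (1983) A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, **27**(2):372–376.

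OUYANG, Y. AND XU, Y. (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, **185**:1–35.
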